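# Optimizing Black-box Metrics with Few Rounds of Example Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing an unknown concave, monotone function of the $m$ per-class recalls of a classifier, when the test distribution is an unknown re-weighting of the training distribution by $L$ basis functions. Iterative example weighting approaches this problem by probing the metric with successive batches of classifiers. We ask how many batches are necessary. One is enough if the metric is linear or if the weights are known. In general, with polynomially many probes per batch, the answer is $m$ up to logarithmic factors. If the batch size is polynomial in $L$ but otherwise unrestricted, the answer for regret $\epsilon$ is $\Theta(\min\{m,\sqrt{m/\epsilon}\})$, and it is exactly $m$ once $\epsilon$ is small. The square-root saving comes from probes that guess labels blindly, and it disappears for metrics that also use off-diagonal confusion entries. Our algorithms need no smoothness, and one of them uses only $Lm+O(m^2\log(m/\epsilon))$ probes in total.

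## 1 Introduction

Some evaluation metrics can only be measured, for instance by running a live experiment or by submitting predictions to a party that holds protected data. Many classifiers can often be evaluated side by side, but each batch of evaluations takes time. The cost of learning then depends heavily on the number of batches, or *rounds*.

Hiranandani et al. (2021) optimize such metrics under distribution shift. They model the shift by example weights built from $L$ basis functions, and elicit the weights by evaluating the metric at $Lm$ probing classifiers. For non-linear metrics, their FW-EG algorithm repeats the elicitation at every step of the Frank-Wolfe method. Its guarantee calls for $O(\lambda/\epsilon)$ rounds on a $\lambda$-smooth metric, and does not cover metrics such as the worst-class recall.

It is not clear that any iteration is needed. A linear metric is determined by one batch of probes. If the weights are known, one batch can cover all achievable recall vectors, with a size independent of $L$. We show that unknown weights and a non-linear metric together force iteration, and we determine how much. The obstacle is that a metric may ignore a class until other classes are handled well, and the weights of an ignored class cannot be elicited.

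For a general convex function of $m$ hidden linear forms, a similar obstacle costs about $m$ rounds (Nemirovski, 1994). Recalls behave differently, because a learner who knows nothing about a class can still raise its recall by predicting it at random. Our main algorithm uses such guesses. Either they expose many new classes in a round, or the few classes they expose account for a definite share of the remaining regret. Balancing the two cases gives a square-root law, which we prove is tight.

**Contributions:** (i) We give an algorithm that elicits each class's weights at most once and uses $O(m\log(m/\epsilon))$ rounds (Theorem 1). (ii) We show that $\Omega(m/\log(qm))$ rounds are necessary with $q$ probes per round, even for constant regret (Theorem 2). (iii) With wider rounds, still linear in $L$, we obtain regret $O(m/R^2)$ after $R$ rounds and arbitrarily small regret after $m$ rounds (Theorem 3). (iv) We show that both the rate $m/R^2$ and the threshold $m$ are optimal (Theorem 4).

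**Notations:** We write $[m]=\{1,\dots,m\}$ and $\Delta_m$ for the distributions on $[m]$. Inequalities between vectors are coordinate-wise. For $S\subseteq[m]$, the vector $\mathbf u_S$ agrees with $\mathbf u$ on $S$ and is zero elsewhere. The trivial classifier $e^i$ always predicts class $i$.

## 2 Problem Setup

A classifier is a map $h:\mathcal X\to\Delta_m$, with $m\ge2$. The test distribution $D$ on $\mathcal X\times[m]$ is unknown and gives every class positive probability. The training distribution $\mu$ is known, so that probing is the only cost.

**Evaluation Metrics.** The recall of class $i$ is $r_i[h]=\mathbf E_D[h_i(x)\mid y=i]$, the $i$-th diagonal confusion entry divided by the class prior. The metric is
$$\mathcal E[h]=\psi(\mathbf r[h]),$$
for an unknown concave, non-decreasing $\psi:[0,1]^m\to[0,1]$. Examples include accuracy, the G-mean and the worst-class recall. The *regret* of $\hat h$ is $\sup_h\mathcal E[h]-\mathcal E[\hat h]$.

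**Example Weights.** Given basis functions $\phi^1,\dots,\phi^L:\mathcal X\to[0,1]$, the transformed confusions of Hiranandani et al. (2021) are
$$\Phi^\ell_i[h]=\mathbf E_\mu\big[\phi^\ell(x)\mathbf 1(y=i)h_i(x)\big].$$
Their range $K=\{\Phi[h]\}\subseteq[0,1]^{Lm}$ is convex, compact and known. For $z\in\mathbb R^{Lm}$, let $z_i\in\mathbb R^L$ be the block of class $i$.

**Assumption 1.** *There are unknown $a_1,\dots,a_m\in\mathbb R^L$ with $r_i[h]=\langle a_i,\Phi_i[h]\rangle$ for all $i$ and $h$.*

**Assumption 2.** *$K$ has non-empty interior.*

Assumption 1 is the class-wise weighting model with no slack. It holds when $D(dx,i)=W_i(x)\mu(dx,i)$ with each $W_i$ in the span of the basis. Assumption 2 says that some $Lm+1$ classifiers have affinely independent confusions, and plays the role of an invertible probing system. We write $r_i(z)=\langle a_i,z_i\rangle$.

**Rounds of Probing.** A learner with $R$ rounds and *width* $q$ submits at most $q$ classifiers per round and then receives their metric values. It may randomize, and may use all answers from earlier rounds. After round $R$ it outputs a classifier. Table 1 summarizes the results.

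*Table 1: Worst-case number of rounds for regret $\epsilon<1/24$. The first two rows are elementary.*

| Metric | Weights | Width | Rounds |
|---|---|---|---|
| linear | unknown | $Lm+1$ | $1$ |
| concave | known | $(m/\epsilon)^{O(m)}$ | $1$ |
| concave | unknown | $\mathrm{poly}(L,m)$ | $\Omega(m/\log m)$ and $O(m\log(m/\epsilon))$ |
| concave | unknown | $c(m,\epsilon)\,\mathrm{poly}(L)$ | $\Theta(\min\{m,\sqrt{m/\epsilon}\})$ |

## 3 Eliciting Weights Class by Class

Fix a target accuracy $\epsilon\in(0,1)$ and set $\theta=1/\lceil256m^2/\epsilon^2\rceil$.

### 3.1 Moving Away from the Boundary

A concave metric can be infinitely steep where a recall vanishes, so we mix every probe with a fixed classifier. By Assumption 2, we can choose a cube
$$z^\circ+[-\rho,\rho]^{Lm}\ \subseteq\ \tfrac12K+\tfrac1{2m}\textstyle\sum_i\Phi[e^i].$$
All recalls are at least $1/(2m)$ on this cube. Extend $\psi$ to $\mathbb R^m_+$ by capping each argument at 1, and define
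$$f(\mathbf u)=\psi\big((1-\tfrac\epsilon2)\mathbf u+\tfrac\epsilon2\mathbf r(z^\circ)\big),\qquad F(z)=f(\mathbf r(z)).$$
For $z$ in $K^+=K+[-\epsilon\rho/2,\epsilon\rho/2]^{Lm}$, the point $(1-\frac\epsilon2)z+\frac\epsilon2z^\circ$ lies in $K$. A classifier with these confusions has metric value $F(z)$. This is the classifier we use whenever we probe or output $z$.

### 3.2 Probing at a Base Point

Given a *base point* $z\in K$, we probe $F(z)$ and draw $\tilde z$ uniformly from $z+[-\sigma,\sigma]^{Lm}$. For a direction $v$, put
$$D_v=\big(F(\tilde z+sv)-F(\tilde z)\big)/s.$$
The small parameters $\sigma$ and $s$ are set in Lemma 7. We use two kinds of direction.

- The direction $\Phi[e^i]$ raises $r_i$ at unit rate and leaves the other recalls fixed, whatever the weights are. It gives the *slope* $\hat\beta_i=D_{\Phi[e^i]}$.
- The $L$ coordinate directions of block $i$ give a vector $g_i\in\mathbb R^L$, which is close to $\hat\beta_ia_i$.

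If $\hat\beta_i\ge\theta$, we can *resolve* class $i$ by setting $\hat r_i(z')=\langle g_i,z'_i\rangle/\hat\beta_i$. From then on we know its recall to within $\theta$ for every classifier.

## 4 Round-efficient Algorithms

Both algorithms maintain the set $S$ of resolved classes, and output the base point with the largest value of $F$.

### 4.1 Cutting Planes for Narrow Rounds

Algorithm 1 searches in the space of recalls, and elicits a class only when the metric first responds to it.

> **Algorithm 1: Cutting Planes with Elicited Weights (CP-EW)**
>
> Set $S=\emptyset$ and $P=[0,1]^m$. Repeat until $N=\lceil3m\ln(1/\theta)\rceil$ cuts have been made:
>
> 1. Let $\mathbf c$ be the centroid of $P$, and let $Q=\{\mathbf u:\exists z\in K\text{ with }u_i\le\hat r_i(z)+2\theta\ \forall i\in S\}$.
> 2. If $\mathbf c\notin Q$, intersect $P$ with a halfspace through $\mathbf c$ that contains $Q$, and start the next repetition.
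> 3. Take a base point $z$ witnessing $\mathbf c\in Q$, and measure its slopes $\hat\beta$ (one round).
> 4. If some $i\notin S$ have $\hat\beta_i\ge\theta$, resolve them at the same $\tilde z$ (one more round), add them to $S$, and start the next repetition.
> 5. If $\hat\beta_S=0$, stop. Otherwise intersect $P$ with $\{\mathbf u:\langle\hat\beta_S,\mathbf u-\mathbf c\rangle\ge0\}$.

### 4.2 Blind Guessing for Wide Rounds

Algorithm 1 may meet the classes one at a time. To expose them faster, we keep a classifier's predictions of resolved classes with probability $1-t$, and replace everything else by a guess drawn from $\mathbf p\in\Delta_m$:
$$h^{t,\mathbf p}_i(x)=(1-t)h_i(x)\mathbf 1(i\in S)+p_i\,\omega_t(x),\qquad \omega_t(x)=1-(1-t)\sum_{j\in S}h_j(x).\tag{1}$$
The original predictions of unresolved classes are discarded on purpose. They would give those classes an uncontrolled recall, which could hide the metric's dependence on them.

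> **Algorithm 2: Blind Guessing with Elicited Weights (BG-EW)**
>
> Set $S=\emptyset$. In each of $R$ rounds:
>
> 1. Divide $\mathbb R^S$ into cubes of side $\theta$. For each cube that meets $\{(\hat r_i(z))_{i\in S}:z\in K\}$, choose one classifier $h$ whose estimated recalls lie in it. If $S=\emptyset$, choose any one classifier.
> 2. Take as base points all $\Phi[h^{t,\mathbf p}]$ with $h$ chosen above, $t\in[0,1]\cap\theta\mathbb Z$ and $\mathbf p\in\Delta_m\cap\theta\mathbb Z^m$.
> 3. In a single batch, probe every base point in all directions of Section 3.2.
> 4. Resolve every $i\notin S$ that has $\hat\beta_i\ge\theta$ at some base point, and add it to $S$.

## 5 Theoretical Guarantees

Assumptions 1 and 2 hold throughout, including in the lower bound instances. Proofs are in Appendix A. The lower bounds apply when
$$L\text{ is a multiple of }64m^2\quad\text{and}\quad L\ge2^{13}m^4\ln(64qm^2).\tag{2}$$
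For fixed $m$, this allows widths exponential in $L$.

**Theorem 1 (Error bound for CP-EW).** *Fix $\delta\in(0,1)$. Algorithm 1 uses $O(m\log(m/\epsilon))$ rounds of width $O(Lm)$, and $Lm+O(m^2\log(m/\epsilon))$ probes in total. With probability at least $1-\delta$, its regret is at most $\epsilon$.*

The $Lm$ elicitation probes are thus paid for once, whereas FW-EG pays for them in every iteration. No polynomial width reduces the number of rounds by more than logarithmic factors.

**Theorem 2 (Lower bound for narrow rounds).** *Suppose (2) holds and $9(R+1)\lceil\log_2(32qm)\rceil\le m-1$. There are $\mu$ and $\phi^1,\dots,\phi^L$ such that every learner with $R$ rounds and width $q$ has, for some $D$ and $\psi$, regret at least $1/8$ with probability at least $1/3$.*

The hard instances use disjoint clusters as the basis. Their metric is the smallest margin between a class's recall and a target for that class. With wider rounds, much more is possible.

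**Theorem 3 (Error bound for BG-EW).** *Fix $\delta\in(0,1)$ and $2\le R\le m$. Algorithm 2 has width $L\cdot(m/\epsilon)^{O(m)}$. With probability at least $1-\delta$, its regret is at most*
$$\frac{4m}{(R-1)^2}+\epsilon\quad\text{if }R<m,\qquad\text{and}\qquad\epsilon\quad\text{if }R=m.$$

**Theorem 4 (Lower bound for wide rounds).** *Suppose (2) holds. There are $\mu$ and $\phi^1,\dots,\phi^L$ such that every learner with $R$ rounds and width $q$ has, for some $D$ and $\psi$ and with probability at least $1/3$, regret at least*
$$\frac1{24}\min\Big\{1,\frac m{(R+1)^2}\Big\}\quad\text{if }R\le m-2,\qquad\text{and}\qquad\frac1{10^4m^3}\quad\text{if }R=m-1.$$

The worst-case regret therefore stays constant for about $\sqrt m$ rounds, then falls as $m/R^2$, and can be made arbitrarily small at round $m$. Solving Theorems 3 and 4 for $R$, and taking $L$ large enough for (2), gives the following.

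**Corollary 5 (Optimal number of rounds).** *Let $R^*(m,\epsilon)$ be the fewest rounds that guarantee regret at most $\epsilon$ with probability $3/4$ on all instances, with a width polynomial in $L$ for fixed $m$ and $\epsilon$. Then*
$$R^*(m,\epsilon)=\Theta\big(\min\{m,\sqrt{m/\epsilon}\}\big)\ \text{ for }\epsilon<\tfrac1{24},\qquad R^*(m,\epsilon)=m\ \text{ for }\epsilon<10^{-4}m^{-3}.$$

In particular, two rounds suffice for binary classification at every accuracy, and one round does not.

The lower bounds hold with exact answers. The upper bounds tolerate small errors in the answers (Lemma 7). The permitted error is inverse polynomial in $L,m,1/\epsilon,1/\delta,1/\rho$ for CP-EW, and smaller by a factor $(m/\epsilon)^{O(m)}$ for BG-EW.

## 6 Related Work

**Methods for closed-form metrics.** Narasimhan et al. (2015) optimize functions of the confusion matrix by Frank-Wolfe steps, and Narasimhan et al. (2024) add methods for non-smooth metrics, including an ellipsoid method. These learners know $\psi$ and observe confusion matrices, so no class can stay hidden from them.

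**Methods for black-box metrics.** The closest work is Hiranandani et al. (2021), from which we take the weighting model, the transformed confusions, and the idea of probing with trivial classifiers. Their guarantee needs smoothness. Unlike ours, it does not need monotonicity, and it accounts for finite samples and model slack. Our hard metrics are not smooth, so the lower bounds are consistent with their $O(\lambda/\epsilon)$ iteration count. Jiang et al. (2020) fit surrogate losses to a black-box metric iteratively. Devic et al. (2025) tune class weights by line searches that can run in parallel, with guarantees for linear diagonal metrics. We know of no earlier lower bound on rounds in this setting.

**Methods for parallel optimization.** Staircases of affine functions, and the argument that reveals their steps round by round, are due to Nemirovski (1994). They were developed by Balkanski and Singer (2018), Diakonikolas and Guzmán (2019) and Bubeck et al. (2019). These constructions rely on the learner being unable to correlate with a hidden direction, which fails for recalls. We need a hidden order in Theorem 2, and steps that grow with the amount of guessing in Theorem 4. For comparison, an $\ell_\infty$-Lipschitz convex function of $m$ *known* coordinates can be minimized over the cube in $\tilde O(m^{1/3}\epsilon^{-2/3})$ rounds of polynomial width (Chakrabarty et al., 2023).

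Algorithm 1 combines known tools: the center-of-gravity method (Levin, 1965; Newman, 1965), finite differences at a random point (Lee et al., 2018), and recovery of hidden linear forms from gradients (Fornasier et al., 2012). The main new ingredient in our upper bounds is the progress argument for blind guessing (Lemma 9).

## 7 Conclusion and Discussion

Iteration is necessary for optimizing black-box metrics under unknown example weights, and the number of classes governs how much is needed. The restriction to diagonal confusion entries matters here: with off-diagonal entries, constant regret can persist for $m-2$ wide rounds (Appendix B).

We have counted probes and not arithmetic, and BG-EW is practical at most for very few classes. Theorem 2 shows that $O(\sqrt m)$ rounds require width $\exp(\Omega(\sqrt m))$. We do not know whether width $L\exp(\tilde O(\sqrt m))$ suffices for constant regret. The logarithmic gap between Theorems 1 and 2 also remains open.

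## Appendix A: Proofs

### A.1 Error Bound for Weight Elicitation

Let $\Lambda=4m/\epsilon$ and $F^*=\sup_KF$.

**Lemma 6 (Regularity of $f$).** *On a convex set containing $\mathbb R_+^m$ and $\mathbf r(K^+)$, the function $f$ is concave, non-decreasing and $[0,1]$-valued, and has at each point a supergradient $\beta\ge0$ with $\|\beta\|_1\le\Lambda$. In particular it is $\Lambda$-Lipschitz in $\ell_\infty$. Moreover, $F^*\ge\sup_h\mathcal E[h]-\epsilon/2$ and $\|a_i\|_1\le1/(2\rho)$.*

*Proof.* Take the set of $\mathbf u$ for which $\mathbf u'=(1-\frac\epsilon2)\mathbf u+\frac\epsilon2\mathbf r(z^\circ)$ has all coordinates at least $\epsilon/(4m)$. It contains $\mathbb R^m_+$ and $\mathbf r(K^+)$, because recalls are at least $1/(2m)$ on the cube around $z^\circ$.

The extended $\psi$ is concave and non-decreasing, so it has a supergradient $\beta'\ge0$ at $\mathbf u'$. Since $\langle\beta',\mathbf u'\rangle\le\psi(\mathbf u')-\psi(0)\le1$, we get $\|\beta'\|_1\le\Lambda$. Take $\beta=(1-\frac\epsilon2)\beta'$.

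Concavity gives $f\ge(1-\frac\epsilon2)\psi$ on $[0,1]^m$, which bounds $F^*$. Finally, $r_i$ varies by $2\rho\|a_i\|_1$ over the cube, and this is at most 1. ∎

Hence $F^*$ is attained at some $z^*\in K$, and we put $\mathbf r^*=\mathbf r(z^*)$. Concavity and $f(0)\ge0$ also give
$$f(\alpha\mathbf u)\ge\alpha f(\mathbf u)\qquad\text{for }\mathbf u\ge0,\ \alpha\in[0,1].\tag{3}$$

**Lemma 7 (Guarantee at one base point).** *Fix $\delta'\in(0,1)$. Let $d=Lm$, $G=\Lambda/(2\rho)$, $\sigma=\theta/(2G)$ and $s=\delta'\theta^2\sigma/(4Gd^2)$. For any base point $z$, with probability at least $1-\delta'$ there is $\beta\ge0$ with $\|\beta\|_1\le\Lambda$ such that:*

*(a) $f(\mathbf u)\le F(z)+\langle\beta,\mathbf u-\mathbf r(z)\rangle+\theta$ for all $\mathbf u\ge0$;*

*(b) $|\hat\beta_i-\beta_i|\le\theta$ for all $i$;*

*(c) if class $i$ is resolved at $z$, then $|\hat r_i-r_i|\le\theta$ on $K$.*

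*This remains true if each answer has error at most $s\theta^2/(8d)$.*

*Proof.* Since $s\le\sigma\le\epsilon\rho/8$, all probes lie in the interior of $K^+$. There $F$ is concave and $G$-Lipschitz in $\ell_\infty$. Let $\beta$ be the supergradient from Lemma 6 at $\mathbf r(\tilde z)$. Replacing $\tilde z$ by $z$ in the supergradient inequality costs at most $2G\sigma=\theta$, which proves (a).

Let $v\in[0,1]^d$ be one of the at most $2d$ directions. Almost surely $F$ is differentiable at $\tilde z$ and $\tilde z+sv$, and then $\nabla F(\tilde z)$ has blocks $\beta_ia_i$. By concavity,
$$\partial_vF(\tilde z+sv)\le D_v\le\partial_vF(\tilde z).$$
The laws of $\tilde z$ and $\tilde z+sv$ are within total variation $ds/(2\sigma)$, and $|\partial_vF|\le G$. Therefore $\mathbf E|D_v-\partial_vF(\tilde z)|\le Gds/\sigma$.

By Markov's inequality, these errors sum over all directions to at most $\theta^2/2$, with probability at least $1-\delta'$. Errors in the answers add at most another $\theta^2/2$. This proves (b), since the derivative along $\Phi[e^i]$ is $\beta_i$. For (c), any $z'\in K$ satisfies
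$$|\langle g_i,z_i'\rangle-\hat\beta_ir_i(z')|\le\|g_i-\beta_ia_i\|_1+|\beta_i-\hat\beta_i|\le\theta^2,$$
and we divide by $\hat\beta_i\ge\theta$. ∎

In both algorithms, we set $\delta'$ to $\delta$ divided by the maximum number of base points. We assume below that (a)–(c) hold at all of them.

### A.2 Proof of Theorem 1

Step 4 resolves new classes at most $m$ times. There are thus at most $N+m$ base points, $N+2m$ rounds, and $(N+m)(m+2)+Lm$ probes.

Let $B\subseteq[0,1]^m$ be a cube of side $\theta$ containing $\mathbf r^*$. Then $f\ge F^*-\Lambda\theta$ on $B$. By Lemma 7(c), $B\subseteq Q$ at all times, so step 2 removes no point of $B$.

A halfspace through the centroid of a convex body contains between a $1/e$ and a $1-1/e$ fraction of its volume (Grünbaum, 1960). After $N$ cuts, the volume of $P$ would be less than $\theta^m$. Hence some execution of step 5 either stops or removes a point of $B$. In both cases some $\mathbf u\in B$ has $\langle\hat\beta_S,\mathbf u-\mathbf c\rangle\le0$.

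At that base point, $c_i\le r_i(z)+3\theta$ for $i\in S$, and $\beta_i\le2\theta$ for $i\notin S$. Lemma 7 gives
$$f(\mathbf u)\le F(z)+\langle\beta_S,\mathbf u-\mathbf c\rangle+3\Lambda\theta+2m\theta+\theta\le F(z)+(3\Lambda+3m+1)\theta.$$
So $F(z)\ge F^*-5\Lambda\theta\ge F^*-\epsilon/4$, and Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 3

Let $S_j$ be the resolved set after round $j$, with $S_0=\emptyset$. Put $k_j=|S_j\setminus S_{j-1}|$ and $\chi=13\Lambda\theta$, so that $m\chi\le\epsilon/4$. Call a round *successful* if one of its base points has $F\ge F^*-\chi$.

For the next two lemmas, fix a round $j$ and write $S=S_{j-1}$, $S'=S_j$ and $U=S'\setminus S$. By Lemma 7(c), step 1 chooses a classifier $h$ with $|r_i[h]-r^*_i|\le3\theta$ for all $i\in S$. For this $h$, let $w_i(t)=\mathbf E_D[\omega_t(x)\mid y=i]$. This is continuous in $t$ and lies in $[t,1]$. Define
$$\bar{\mathbf u}(t,\mathbf p)=(1-t)\mathbf r^*_S+\big(p_iw_i(t)\big)_{i\in[m]}.$$

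The first lemma says that, at these vectors, raising the recalls outside $S'$ has almost no effect.

**Lemma 8 (Unresolved classes do not matter).** *For all $t\in[0,1]$ and $\mathbf p\in\Delta_m$, round $j$ has a base point $z$ with $|F(z)-f(\bar{\mathbf u})|\le6\Lambda\theta$, where $\bar{\mathbf u}=\bar{\mathbf u}(t,\mathbf p)$. Further, every $\mathbf u\in[0,1]^m$ with $\mathbf u_{S'}\le\bar{\mathbf u}_{S'}$ satisfies*
$$f(\mathbf u)\le F(z)+7\Lambda\theta\le f(\bar{\mathbf u})+\chi.$$

*Proof.* By (1), the recalls of $h^{t,\mathbf p}$ are within $3\theta$ of $\bar{\mathbf u}$. Rounding $t$ and $\mathbf p$ to the grid moves each recall by at most $3\theta$. This gives a base point with $\|\mathbf r(z)-\bar{\mathbf u}\|_\infty\le6\theta$, and the first claim follows.

Classes outside $S'$ were not resolved, so they have $\beta_i\le2\theta$ at $z$. Lemma 7(a) gives $f(\mathbf u)\le F(z)+6\Lambda\theta+2m\theta+\theta$, and $2m+1\le\Lambda$. ∎

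The second lemma says that a round which resolves few classes makes substantial progress.

**Lemma 9 (Progress from blind guessing).** *If round $j$ is not successful, then $k_j\ge1$, and for every $t\in(0,1)$ there is $b\in[t/k_j,1]$ with*
$$f\big((1-t)\mathbf r^*_{S'}\big)\ge(1-b)\,f\big((1-t)\mathbf r^*_S\big)+b(1-t)F^*-\chi.\tag{4}$$

*Proof.* Let
$$Z(t)=\sum_{i\in U}\frac{(1-t)r_i^*}{w_i(t)}\le\frac{k_j}t.$$
If $Z(t)\le1$, some $\mathbf p\in\Delta_m$ has $p_iw_i(t)\ge(1-t)r_i^*$ for all $i\in U$. Lemma 8 with $\mathbf u=(1-t)\mathbf r^*$, together with (3), then gives a base point with $F\ge(1-t)F^*-7\Lambda\theta$. For $t\le6\Lambda\theta$ this would make the round successful. Hence $Z(t)>1$ for all small $t>0$, and in particular $k_j\ge1$.

Now fix $t$, and suppose first that $Z(t)\ge1$. Put $b=1/Z(t)\in[t/k_j,1]$ and $\mathbf c=(1-t)\mathbf r^*$. Let $p_i=bc_i/w_i(t)$ for $i\in U$ and $p_i=0$ otherwise. Then $\mathbf p\in\Delta_m$, and
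$$\bar{\mathbf u}(t,\mathbf p)=\mathbf c_S+b\,\mathbf c_U\le\mathbf c_{S'}.$$
The vector $\mathbf u=(1-b)\mathbf c_S+b\,\mathbf c$ agrees with $\bar{\mathbf u}$ on $S'$. Monotonicity, Lemma 8 and concavity give, in turn,
$$f(\mathbf c_{S'})\ge f(\bar{\mathbf u})\ge f(\mathbf u)-\chi\ge(1-b)f(\mathbf c_S)+bf(\mathbf c)-\chi.$$
By (3), $f(\mathbf c)\ge(1-t)F^*$, which proves (4). Our choice of $\mathbf p$ depends on the outcome of the round. This is allowed because the whole grid was probed.

If instead $Z(t)<1$, continuity gives $t'\in(0,t)$ with $Z(t')=1$. The previous case shows $f((1-t')\mathbf r^*_{S'})\ge(1-t')F^*-\chi$. Applying (3) with $\alpha=(1-t)/(1-t')$ yields (4) with $b=1$. ∎

*Proof of Theorem 3.* A round has at most $(3+1/\theta)^{2m+1}$ base points, each with $Lm+m+2$ probes. This gives the width. A successful round yields regret at most $\epsilon$ by Lemma 6, so suppose that none of the $R$ rounds is successful.

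By Lemma 9, every $k_j\ge1$. In fact $k_1\ge2$. To see this, suppose $S_1=\{i\}$. In round 1 we have $\omega_t\equiv1$, so $\bar{\mathbf u}(t,\mathbf p)=\mathbf p$. Lemma 8, with $\mathbf p$ concentrated on $i$ and $\mathbf u=\mathbf r^*$, would make that round successful. Hence $m\ge\sum_jk_j\ge R+1$, which settles the case $R=m$.

For $R<m$, set $\gamma_0=1$ and $\gamma_j=\gamma_{j-1}-\gamma_{j-1}^2/(4k_j)$. We claim that
$$f\big((1-\gamma_j/2)\,\mathbf r^*_{S_j}\big)\ge F^*-\gamma_j-j\chi.\tag{5}$$
For $j=0$ this holds because $f\ge0$ and $F^*\le1$. For the inductive step, apply Lemma 9 with $t=\gamma_{j-1}/2$:
$$f\big((1-t)\mathbf r^*_{S_j}\big)\ge(1-b)(F^*-\gamma_{j-1})+b\big(F^*-\tfrac{\gamma_{j-1}}2\big)-j\chi\ge F^*-\gamma_j-j\chi,$$
where the last step uses $b\ge\gamma_{j-1}/(2k_j)$. Since $\gamma_j/2\le t$, monotonicity gives (5).

The recursion implies $1/\gamma_j\ge1/\gamma_{j-1}+1/(4k_j)$. By Cauchy–Schwarz and $\sum_jk_j\le m$,
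$$\frac1{\gamma_{R-1}}\ge\frac14\sum_{j=1}^{R-1}\frac1{k_j}\ge\frac{(R-1)^2}{4m}.$$
Finally, in round $R$ we have $\bar{\mathbf u}(0,\mathbf p)\ge\mathbf r^*_{S_{R-1}}$. Lemma 8 and (5) give a base point with $F\ge F^*-\gamma_{R-1}-R\chi$. Since $R\chi\le\epsilon/4$, Lemma 6 completes the proof. ∎

### A.4 A Family of Hard Distributions

Label the classes $0,1,\dots,m-1$, and put
$$\kappa=\frac1{64m^2},\qquad\zeta=\frac\kappa{8m},\qquad\xi=\frac1{16m}.$$
An instance $x=(\ell,\tau)$ consists of a cluster $\ell\in[L]$ and a tag $\tau\in\{0,\dots,m-1\}$. The basis functions are the cluster indicators.

Under both $\mu$ and $D$, the label $y$ is uniform. Given $y$, the tag is independent of the cluster; it is set to $y$ with probability $\zeta$ and is uniform otherwise. Under $\mu$ the cluster is uniform on $[L]$, and under $D$ it is uniform on $A_y$. Here $A_0=[L]$, and $A_1,\dots,A_{m-1}$ are independent, uniformly random subsets of size $\kappa L$.

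Let $\bar h_i(\ell)$ be the mean of $h_i(\ell,\tau)$ over the tag, given $y=i$. Then $\Phi_i^\ell[h]=\bar h_i(\ell)/(Lm)$, and $r_i[h]$ is the average of $\bar h_i$ over $A_i$. So Assumption 1 holds. In each cluster separately, $\bar h(\ell)$ can be any standard basis vector, and predicting the tag gives a vector with sum $1+(m-1)\zeta\ne1$. So Assumption 2 holds.

Let $p_i[h]$ be the average of $\bar h_i$ over $[L]$, and let $t[h]=1-r_0[h]$. Since $\sum_i\bar h_i(\ell)\le1+m\zeta$, every classifier satisfies
$$\kappa\sum_{i\ge1}r_i\le\sum_{i\ge1}p_i\le t+\kappa/8.\tag{6}$$

The average of $n$ values sampled without replacement from a population in $[0,1]$ deviates from its mean by more than $\xi$ with probability at most $2e^{-2n\xi^2}$ (Hoeffding, 1963). By (2), any $h$ chosen independently of $A_i$ therefore satisfies
$$\mathbf P\big(|r_i[h]-p_i[h]|>\xi\big)\le\frac1{32qm^2}.\tag{7}$$

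**Informed classifiers.** For $\alpha\in[0,1]$, define $h^\alpha$ as follows. On a cluster in $\bigcup_{i\ge1}A_i$, with probability $\alpha$, it predicts the smallest $i\ge1$ whose set contains that cluster. In all other cases it predicts 0.

Fix $i\ge1$. The other random sets cover at most an $m\kappa$ fraction of $[L]$. By the same concentration bound, they cover at most an $m\kappa+\xi\le1/8$ fraction of $A_i$, simultaneously for all $i\ge1$, with probability at least $31/32$. On this event,
$$r_i[h^\alpha]\ge\tfrac78\alpha\quad(i\ge1),\qquad t[h^\alpha]=\kappa\sum_{i\ge1}r_i[h^\alpha]=\alpha\,t[h^1]\le\frac1{64m}.\tag{8}$$

**Truncated runs.** Each hard metric below is a minimum of pieces indexed by $j=1,2,\dots$. Piece $j$ involves one class $i_j\ge1$ and possibly class 0. The classes $i_j$ are distinct and independent of the sets.

Fix a block length $k$. In the *truncated run*, round $T$ is answered with the minimum of the first $Tk$ pieces only. We regard the output as a probe in round $R+1\le m$.

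**Lemma 10 (Later classes are guessed blindly).** *With probability at least $31/32$, every probe in every round $T$ of the truncated run satisfies $|r_{i_j}-p_{i_j}|\le\xi$ for all $j>(T-1)k$. If all answers of the truncated run equal the true metric values, the real run with the same random seed has the same output.*

*Proof.* The probes in round $T$ depend only on the seed and on the pairs $(i_j,A_{i_j})$ with $j\le(T-1)k$. Condition on these and on all the classes $i_j$. The later sets are still uniform, so (7) applies. A union bound over at most $qm$ probes and $m$ pieces gives the first claim. The second follows by induction on the rounds. ∎

We bound probabilities jointly over the instance and the seed. Averaging then gives one fixed instance with the same bound.

### A.5 Proof of Theorem 2

Let $J=\lfloor(m-1)/9\rfloor$ and $k=\lceil\log_2(32qm)\rceil$, so that $(R+1)k\le J$. Draw a uniformly random sequence of distinct classes $i_1,\dots,i_J\ge1$, and set
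$$\psi(\mathbf r)=\frac12\min_{j\le J}\Big(r_{i_j}+\frac j{2J}\Big).$$

Consider a probe in round $T$ of the truncated run. Call a class $i\ge1$ *heavy* if $p_i\ge1/(4J)$. By (6), the number of heavy classes is at most $4J(1+\kappa/8)<4J+1$.

Given the past, each of the $k$ classes $i_j$ with $(T-1)k<j\le Tk$ is drawn in turn from at least $8J$ unused classes. All $k$ are heavy with probability at most $2^{-k}$. So with probability at least $31/32$, every probe has a class in its block that is not heavy.

On the event of Lemma 10, this class has recall below $1/(4J)+\xi\le1/(2J)$. Its term in the minimum is then below $(Tk+1)/(2J)$, while all terms with $j>Tk$ are at least this large. Hence all truncated answers are correct, and the output has value at most $\frac14+\frac1{4J}$.

By (8), $h^1$ has value at least $\frac7{16}+\frac1{4J}$. The regret is at least $3/16$ with probability at least $29/32$. ∎

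### A.6 Proof of Theorem 4

For a block length $k\ge1$, let $a=\min\{1,k(k+1)/(2m)\}$, so that $a\ge1/m$. With $t=1-r_0$, define
$$\Psi(\mathbf r)=r_0+\min_{1\le j\le m-1}\big(a\,r_j+j\,\eta\big),\qquad\eta=\frac{t+a/4}m.$$
Each piece is affine in $\mathbf r$, and its coefficient on $r_0$ is $1-j/m>0$. So $\psi=\Psi/3$ is concave, non-decreasing and $[0,1]$-valued. The step height $\eta$ grows with $t$, which by (6) measures how much the learner guesses.

Consider a probe in round $T$ of the truncated run, with $Tk\le m-1$. Assume the event of Lemma 10, with $i_j=j$. By (6), the average of $ar_j$ over the block $(T-1)k<j\le Tk$ is at most
$$\frac{at}k+a\Big(\frac\kappa8+\xi\Big)\le\frac{k+1}2\cdot\frac tm+\frac a{4m}\le\frac{k+1}2\,\eta.$$
The average of $j$ over the block is $Tk-(k-1)/2$. Hence some $j$ in the block has $ar_j+j\eta\le(Tk+1)\eta$, and no piece with $j>Tk$ is smaller. The truncated answer is therefore correct, and this probe satisfies
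$$\Psi\le r_0+m\eta=1+a/4.\tag{9}$$
On the other hand, (8) and $a\ge1/m$ give
$$\Psi(\mathbf r[h^\alpha])\ge1-\tfrac a{64}+\tfrac78\alpha a.\tag{10}$$
The events behind (9) and (10) hold together with probability at least $15/16$.

**Case $R\le m-2$.** Take $k=\lfloor(m-1)/(R+1)\rfloor$. Then (9) also applies to the output. By (10) with $\alpha=1$, the regret for $\psi$ is at least $a/6$. Since $k+1\ge m/(R+1)$ and $k\ge(k+1)/2$, we have $a\ge\min\{1,m/(4(R+1)^2)\}$. This gives the stated bound.

**Case $R=m-1$.** Take $k=1$, so $a=1/m$. Now (9) applies to all probes, though not to the output. We hide one more bit of the metric above the level $M=1+a/4$. Define
$$\Psi^+=\min\Big\{\Psi,\ M+\frac a8\,r_0\Big\},\qquad\Psi^-=\min\Big\{\Psi,\ M+\frac a8\,\kappa\sum_{i\ge1}r_i\Big\}.$$
Both $\Psi^+/3$ and $\Psi^-/3$ are admissible metrics. By (9), they agree with $\Psi/3$ at every probe, so they lead to the same output $\hat h$. By (6),
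$$\Psi^+(\mathbf r[\hat h])+\Psi^-(\mathbf r[\hat h])\le2M+\tfrac a8\big(1+\tfrac\kappa8\big).$$
By (10), $\Psi\ge M+a/8$ at both $h^{1/2}$ and $h^1$. Using (8), which also gives $t[h^1]\ge7\kappa/8$,
$$\Psi^+(\mathbf r[h^{1/2}])+\Psi^-(\mathbf r[h^1])=2M+\tfrac a8\big(1+\tfrac12t[h^1]\big)\ge2M+\tfrac a8\big(1+\tfrac{7\kappa}{16}\big).$$
So for one of the two normalized metrics, the regret is at least $5a\kappa/768\ge10^{-4}m^{-3}$. With a uniformly random sign, this happens with probability at least $15/32$. ∎

## Appendix B: Metrics of the Full Confusion Matrix

Blind guessing helps because a recall does not register false predictions. A metric that sees off-diagonal entries can cancel the effect of a guess.

**Proposition 11 (No saving with off-diagonal entries).** *Suppose (2) holds. There is a concave, $[0,1]$-valued function of the row-normalized confusion matrix, non-decreasing in the diagonal entries and non-increasing in the others, with the following property. Every learner with $R\le m-2$ rounds and width $q$ has, on some distribution from Appendix A.4, regret at least $1/9$ with probability at least $1/3$.*

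*Proof.* Let $b_j[h]=\mathbf E_D[h_j(x)\mid y=0]$, so that $|b_j-p_j|\le\zeta$. Take the metric
$$\frac13\Big(1+\min_{1\le j\le m-1}\Big(r_j-b_j+\frac j{2m}\Big)\Big),$$
and truncate with $k=1$. On the event of Lemma 10, a probe in round $T$ has $|r_j-b_j|\le\xi+\zeta\le1/(8m)$ for all $j\ge T$. Piece $T$ is then smaller than every later piece, so the truncated answers are correct.

At the output, piece $R+1$ bounds the metric by $\frac13\cdot\frac32$. By (8) and $b_j[h^1]\le\kappa$, the classifier $h^1$ has value at least $\frac13(\frac{15}8-\kappa)$. The difference exceeds $1/9$, and both events hold with probability at least $15/16$. ∎
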